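# Sharp Margin Rates of Spectral Descent and Muon on Multiclass Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable multiclass data, spectral descent and Muon drive the spectral-norm margin to its maximum. The best known rate is $O(\log t/\sqrt t)$, proved by Fan, Schmidt and Thrampoulidis for normalized steepest descent, with or without momentum, in any entry-wise or Schatten $p$-norm. We show that the exponent $1/2$ can be exceeded on every separable dataset and in every such norm, by changing only the learning rate. For spectral descent and Muon the rate is $O(\log t/t^{2/3})$ on almost every dataset. In general it is $\tilde O(t^{-1/(2-2^{-m})})$, where $m$ is the singularity degree of the max-margin problem and is smaller than the number of classes. For each $m$ we construct a dataset on which no decaying schedule achieves a larger exponent. For sign descent and Signum, a small constant learning rate gives $O(1/t)$ on every separable dataset. The proofs use a proxy for the loss that ignores oscillations inside the optimal face of the norm ball.

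## 1 Introduction

The Muon optimizer [1] replaces the momentum of a weight matrix by its polar factor before taking a step. Without momentum it is spectral descent, that is, normalized steepest descent in the spectral norm [2]. An overparameterized model can fit its data in many ways, so one wants to know which solution these updates select and how quickly.

Fan, Schmidt and Thrampoulidis [3] answered the first question for linear multiclass classification with the cross-entropy loss. For any entry-wise or Schatten $p$-norm, normalized steepest descent (NSD) and its momentum version (NMD) maximize the margin in that norm. With $n$ samples in dimension $d$, their bounds on the margin gap are $O((\log t+n)/\sqrt t)$ for NSD and $d$ times this for NMD. Li, Tang and Zou [4] removed the factor $d$. To our knowledge the exponent $1/2$ for Muon has not been improved (see the comparison in [5, Table 1]), nor shown to be necessary. We ask:

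> *What is the **optimal margin rate** of spectral descent and Muon on a fixed separable dataset?*

**Table 1.** Our rates, each valid for every momentum parameter in $[0,1)$. The bound of [3, 4] is $O(\log t/\sqrt t)$ in every row. Here $\theta=2^{-m}$, with $m$ the singularity degree.

| Method | Separable data | Learning rate | Margin gap |
|---|---|---|---|
| **Spectral-GD, Muon** | almost all | $t^{-1/3}$ | $O(\log t/t^{2/3})$ |
| **Spectral-GD, Muon** | all | $t^{-(1-\theta)/(2-\theta)}$ | $\tilde O(t^{-1/(2-\theta)})$ |
| **Spectral-GD, Muon** | one dataset for each $m$ | any decaying schedule | $\Omega(t^{-1/(2-\theta)})$ |
| SignGD, Signum, coordinate descent | all | small constant | $O(1/t)$ |
| NSD, NMD with $1<p\le2$ | all | small constant | $O(1/t)$ |
| NSD, NMD with $2<p<\infty$ | all | $t^{-(p-2)/(2p-2)}$ | $O(\log t/t^{p/(2p-2)})$ |

We make three contributions.

1. Earlier analyses lose order $\eta_t^2$ of margin at step $t$, where $\eta_t$ is the learning rate. We show that the loss scales with the distance from the update to one fixed face of the norm ball (Section 3). Neither the max-margin solution nor its dual needs to be unique.
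2. For spectral descent and Muon, we determine the optimal worst-case exponent for each singularity degree: $\frac23,\frac47,\frac8{15},\dots$ (Section 4). Thus $1/2$ can be beaten on every dataset, although no larger exponent holds for all datasets at once.
3. We improve the exponent for all the other norms considered in [3] (Section 5).

Our constants depend on the geometry of the dataset, and not only on its size, scale and margin. The improvement concerns the dependence on $t$.

## 2 Preliminaries

**Notations.** Throughout, $\|\cdot\|$ is an entry-wise or Schatten $p$-norm on $\mathbb R^{k\times d}$, with unit ball $K$ and dual norm $\|\cdot\|_*$. The Frobenius norm is $\|\cdot\|_F$, and $\operatorname{ri}$ is the relative interior. If $X=\sum_i\sigma_iu_iv_i^\top$ is a compact SVD, then $\operatorname{polar}(X)=\sum_iu_iv_i^\top$. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy.

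**Setup.** The data are $h_1,\dots,h_n\in\mathbb R^d$ with labels $y_i\in[k]$. For each pair $j=(i,y)$ with $y\ne y_i$, put $A_j=(e_{y_i}-e_y)h_i^\top$. The cross-entropy loss is
$$
\mathcal L(W)=\frac1n\sum_i\ell_i(W),\qquad \ell_i(W)=\log\Big(1+\sum_{y\ne y_i}e^{-\langle A_{(i,y)},W\rangle}\Big).
$$
Let $\operatorname{mar}(W)=\min_j\langle A_j,W\rangle$, $\gamma=\max_{U\in K}\operatorname{mar}(U)$ and $R=\max_j\|A_j\|_*\ge\gamma$. A matrix $U\in K$ is *optimal* if $\operatorname{mar}(U)=\gamma$.

Let $\triangle$ be the probability simplex over the pairs $j$, and let $A(q)=\sum_jq_jA_j$. By the minimax theorem, the *dual gap*
$$
g(q)=\|A(q)\|_*-\gamma
$$
has minimum $0$ on $\triangle$.

**Optimization Methods.** Fix $\beta\in[0,1)$, any $W_0$, and $M_{-1}=0$. The iteration is
$$
M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad U_t\in\arg\max_{U\in K}\langle-M_t,U\rangle,\qquad W_{t+1}=W_t+\eta_tU_t. \tag{1}
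$$
This is NSD if $\beta=0$ and NMD otherwise. The spectral norm with $U_t=\operatorname{polar}(-M_t)$ gives Spectral-GD and Muon, with exact orthogonalization as in [3]. The entry-wise max-norm gives SignGD and Signum. Our upper bounds allow any maximizer in (1). We write
$$
S_t=\sum_{s<t}\eta_s,\qquad \operatorname{gap}_t=\gamma-\frac{\operatorname{mar}(W_t)}{\|W_t\|},\qquad E_t=\gamma S_t-\operatorname{mar}(W_t-W_0)\ge0 .
$$

**Assumptions.** The following hold unless stated otherwise.

**Assumption 1.** The data are separable: $\gamma>0$.

**Assumption 2.** The learning rates are positive and nonincreasing. Either $\eta_t=\Theta(t^{-a})$ with $a\in(0,1)$, or $\eta_t\equiv\eta\le\bar\eta$. The threshold $\bar\eta>0$ is fixed in the proofs and depends only on the data, the norm and $\beta$.

Positive constants $C,c$ may depend on the data, the norm, $\beta$ and, if the schedule decays, the schedule. They do not depend on $W_0$ or on the value of a constant learning rate. The symbol $O(\cdot)$ and the phrase "for large $t$" may depend on everything except time.

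## 3 A Unified Framework with a Face-Adapted Proxy

**Reduction to exponential weights.** Let $q(W)\in\triangle$ be proportional to $(e^{-\langle A_j,W\rangle})_j$. Put $q_t=q(W_t)$ and $g_t=g(q_t)$. The first lemma absorbs both momentum and the cross-entropy into a small perturbation of $q_t$. Its proof (App. A) follows the softmax-ratio estimates of [3, 4, 6].

**Lemma 1 (Perturbed weights).**

(i) $\mathcal L(W_t)=O(e^{-\gamma S_t/4})$. This also holds for every nonincreasing schedule with $\eta_t\to0$ and $S_t\to\infty$.

(ii) $-M_t$ is a positive multiple of $A(\tilde q_t)$ for some $\tilde q_t\in\triangle$, and $\|\tilde q_t-q_t\|_1\le C\eta_t$ for large $t$.

By (i), $\operatorname{mar}(W_t)>0$ for large $t$. Also $\|W_t\|\le S_t+\|W_0\|$ and $\operatorname{mar}(W_t)\ge\gamma S_t-E_t-R\|W_0\|$. Hence
$$
\operatorname{gap}_t=O\big((1+E_t)/S_t\big), \tag{2}
$$
and it remains to bound $E_t$.

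Let $F(W)=\log\sum_je^{-\langle A_j,W\rangle}$, so that $F\ge-\operatorname{mar}$. For a nonempty closed convex set $Q\subseteq\triangle$, define
$$
F_Q(W)=\max_{\pi\in Q}\big\{H(\pi)-\langle A(\pi),W\rangle\big\}.
$$
The expression in braces equals $F(W)-\mathrm{KL}(\pi\|q(W))$. Therefore
$$
F_Q(W)=F(W)-\mathcal D(q(W)),\qquad\text{where }\ \mathcal D(q)=\min_{\pi\in Q}\mathrm{KL}(\pi\|q).
$$
We denote the minimizer by $\pi(q)$ and put $\pi_t=\pi(q_t)$. The function $F_Q$ is $R$-Lipschitz. Since $H$ is $1$-strongly concave in $\ell_1$,
$$
F_Q(W_t+X)\le F_Q(W_t)-\langle A(\pi_t),X\rangle+\tfrac12R^2\|X\|^2 . \tag{3}
$$

Take first $Q=\triangle$, so that $F_Q=F$. We have $\langle A(q_t),U_t\rangle\ge\gamma+g_t-2R\|\tilde q_t-q_t\|_1$. Lemma 1 and (3) then give, for large $t$,
$$
F(W_{t+1})\le F(W_t)-\eta_t(\gamma+g_t)+C\eta_t^2 . \tag{4}
$$
Summing,
$$
E_T+\sum_{t<T}\eta_tg_t\le O(1)+C\sum_{t<T}\eta_t^2 . \tag{5}
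$$
This recovers the rate $\log t/\sqrt t$. To go further we choose a smaller $Q$.

**Construction of the proxy.** Fix a closed convex set $\mathcal F\subseteq K$ whose relative interior contains an optimal matrix $U^*$. Let $V$ be the linear span of $\mathcal F-U^*$, and from now on set
$$
Q=\{\pi\in\triangle:A(\pi)\perp V\},\qquad \delta_t=\min_{Y\in\mathcal F}\|U_t-Y\|\le2 .
$$
There is $r>0$ such that $U^*+X\in K$ whenever $X\in V$ and $\|X\|_F\le r$. Since $\langle A(q),U^*\rangle\ge\gamma$,
$$
g(q)\ge r\,\|\operatorname{proj}_VA(q)\|_F\qquad\text{for all }q\in\triangle. \tag{6}
$$
In particular $Q$ contains every zero of $g$, so it is nonempty.

For $\pi\in Q$ and $Y\in\mathcal F$ we have $\langle A(\pi),Y\rangle=\langle A(\pi),U^*\rangle\ge\gamma$. Thus $F_Q(W+\eta Y)\le F_Q(W)-\gamma\eta$ for every $W$ and $\eta\ge0$. A step inside $\mathcal F$ incurs no second-order error.

Write $U_t=Y_t+X_t$ with $Y_t\in\mathcal F$ and $\|X_t\|=\delta_t$. As $U_t$ maximizes $\langle A(\tilde q_t),\cdot\rangle$ over $K$, we have $\langle A(\tilde q_t),X_t\rangle\ge0$. Applying (3) to $\eta_tX_t$ alone gives, for all $t$,
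$$
F_Q(W_{t+1})\le F_Q(W_t)-\gamma\eta_t+R\eta_t\delta_t\|\pi_t-\tilde q_t\|_1+\tfrac12R^2\eta_t^2\delta_t^2 . \tag{7}
$$

**Properties of the proxy.** Coordinates of $q_t$ may tend to zero at very different speeds. We therefore need estimates that hold uniformly up to the boundary of the simplex.

**Lemma 2 (Entropic projection).** Uniformly over $q\in\triangle$ with positive entries: (i) $\|\pi(q)-q\|_1\le Cg(q)$; (ii) $\mathcal D(q)\to0$ as $g(q)\to0$.

*Proof.* (i) Otherwise there are $q^\nu$ and $\pi^\nu=\pi(q^\nu)$ with $g(q^\nu)/\|\pi^\nu-q^\nu\|_1\to0$. Along a subsequence, $(\pi^\nu-q^\nu)/\|\pi^\nu-q^\nu\|_1$ converges to some $u\ne0$. Then $\sum_ju_j=0$, and $A(u)\perp V$ by (6).

Fix $\nu$ so large that $\pi^\nu_j-q^\nu_j$ has the sign of $u_j$ whenever $u_j\ne0$. For small $\tau>0$, replacing $\pi^\nu$ by $\pi^\nu-\tau u$ moves each such coordinate strictly towards $q^\nu_j$ without passing it. The other coordinates do not change. So the new vector lies in $Q$. In the formula
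$$
\mathrm{KL}(\pi\|q)=\sum_j\big(\pi_j\log(\pi_j/q_j)-\pi_j+q_j\big),
$$
each summand is strictly convex in $\pi_j$ and minimized at $q_j$. The move therefore decreases the divergence, contradicting the definition of $\pi^\nu$.

(ii) Suppose $g(q^\nu)\to0$ and $q^\nu\to\bar q$. Then $\bar q\in Q$, so $\mathcal D(q^\nu)\le\mathrm{KL}(\bar q\|q^\nu)\to0$. The claim follows by compactness. ∎

**Lemma 3 (Unnormalized margin).** Fix $\kappa\in(0,1]$, and let $\bar\eta$ be small enough in terms of $\kappa$. With $C$ independent of $\kappa$,
$$
E_T\le O(1)+C\sum_{t<T}\eta_t\big(\min\{g_t,\kappa\}+\eta_t\big)\delta_t .
$$

*Proof.* Let $\Phi=\max\{F,\,F_Q+\kappa^2\}$ and $\mathcal D_t=\mathcal D(q_t)$. By Lemma 2(ii) there is $c_\kappa>0$ such that $\mathcal D_t\ge\kappa^2/2$ implies $g_t\ge c_\kappa$. For large $t$ we have $|\mathcal D_{t+1}-\mathcal D_t|\le2R\eta_t\le\kappa^2/2$, and the last term of (4) is at most $c_\kappa\eta_t$.

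If $\mathcal D_{t+1}\ge\kappa^2$, then $g_t\ge c_\kappa$. By (4),
$$
\Phi(W_{t+1})=F(W_{t+1})\le\Phi(W_t)-\gamma\eta_t .
$$
Otherwise $\Phi(W_{t+1})=F_Q(W_{t+1})+\kappa^2$ and $\mathcal D_t\le2\kappa^2$. Lemma 2(i) and Pinsker's inequality give $\|\pi_t-q_t\|_1\le\min\{Cg_t,2\kappa\}$. By (7) and Lemma 1(ii),
$$
\Phi(W_{t+1})\le\Phi(W_t)-\gamma\eta_t+C\eta_t\big(\min\{g_t,\kappa\}+\eta_t\big)\delta_t .
$$
So the last inequality holds in both cases. Sum it and use $\Phi\ge F\ge-\operatorname{mar}$. ∎

**Second moment of the dual gap.** Inequality (5) controls $g_t$ only on average, whereas Lemma 3 involves its correlation with $\delta_t$. The next lemma shows that the second moment of $g_t$ obeys the square of the first-moment bound.

**Lemma 4 (Second moment).** Let $\eta_t=\Theta(t^{-a})$ and $\omega_T=(1+\sum_{t<T}\eta_t^2)/S_T$. Then
$$
\sum_{T\le t<2T}\eta_t(g_t+\eta_t)^2=O(S_T\,\omega_T^2).
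$$

*Proof.* Let $u\le v$ be large. Convexity of $F$ gives $F(W_{v+1})\ge F(W_u)-(\gamma+g_u)(S_{v+1}-S_u)$. Comparing with (4),
$$
\sum_{t=u}^v\eta_t(g_t-g_u)\le C\sum_{t=u}^v\eta_t^2 . \tag{8}
$$
By (5), there is $s\in[T/2,T)$ with $g_s=O(\omega_T)$. Fix $\lambda\ge g_s$, and split $\{t\in(s,2T):g_t>\lambda\}$ into maximal runs $\{u+1,\dots,v\}$. Each run has $g_u\le\lambda$ and $\eta_u\le C\eta_{u+1}$. Adding (8) over the runs gives
$$
\sum_{s<t<2T}\eta_t(g_t-\lambda)_+\le C\sum_{s<t<2T}\eta_t^2\,\mathbf 1[g_t>\lambda].
$$
Put $x_t=(g_t-g_s)_+$ and integrate over $\lambda\ge g_s$. This yields $\frac12\sum\eta_tx_t^2\le C\sum\eta_t^2x_t$. By Cauchy–Schwarz, $\sum\eta_tx_t^2\le4C^2\sum\eta_t^3=O(S_T\eta_T^2)$. The claim follows from $g_t\le g_s+x_t$ and $\eta_T\le\omega_T$. ∎

## 4 Margin Rates of Spectral Descent and Muon

In this section $\|\cdot\|$ is the spectral norm.

**Singularity Degree.** We find $\mathcal F$ by facial reduction [7, 8]. Given $q^1,\dots,q^m\in\triangle$, put
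$$
\mathcal F_0=K,\qquad \mathcal F_l=\arg\max_{U\in\mathcal F_{l-1}}\langle A(q^l),U\rangle .
$$
Call this sequence a *reduction* if each of the $m$ maxima equals $\gamma$ and $\operatorname{ri}\mathcal F_m$ contains an optimal matrix. The *singularity degree* of the dataset is the least length $m$ of a reduction. The case $m=1$ is strict complementarity. The next lemma is proved in App. B.

**Lemma 5 (Faces of the spectral ball).**

(i) Every separable dataset has a singularity degree $m$, and $1\le m\le\min\{k-1,d\}$.

(ii) For fixed labels, $m=1$ for Lebesgue-almost every separable $(h_1,\dots,h_n)$.

(iii) With $\mathcal F=\mathcal F_m$ and $\theta=2^{-m}$,
$$
\sum_{t<T}\eta_t\delta_t^2\le C\,S_T^{1-2\theta}E_T^{2\theta}. \tag{9}
$$

**Margin Convergence.** Lemma 3 bounds $E_T$ by the distances $\delta_t$, and (9) bounds these distances by $E_T$. Combining the two gives our main result.

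**Theorem 1.** Let the data have singularity degree $m$, and put $\theta=2^{-m}$ and $a^*=\frac{1-\theta}{2-\theta}$. For every $\beta\in[0,1)$, every $W_0$ and $\eta_t=\Theta(t^{-a})$, Spectral-GD and Muon satisfy
$$
\operatorname{gap}_t=\begin{cases}
O\big(t^{-a/(1-\theta)}\big), & 0<a<a^*,\\[2pt]
O\big(t^{-1/(2-\theta)}(\log t)^{1/(1-\theta)}\big), & a=a^*,\\[2pt]
O\big(t^{-(1-a)}\big), & a^*<a<1 .
\end{cases}
$$
If $m=1$, and hence for almost every separable dataset, $a=1/3$ gives $\operatorname{gap}_t=O(\log t/t^{2/3})$.

*Proof.* Let $\bar E=1+\max_{t\le T}E_t$. Lemma 3 gives $\bar E\le O(1)+C\sum_{t<T}\eta_t(g_t+\eta_t)\delta_t$. Split the sum into blocks $[B,2B)\cap[1,T)$, where $B$ runs over powers of two. By Cauchy–Schwarz, Lemma 4 and (9), block $B$ contributes $O(S_B^{1-\theta}\omega_B\bar E^\theta)$. Dividing by $\bar E^\theta\ge1$,
$$
\bar E^{1-\theta}=O\Big(1+\sum_{B<T}S_B^{-\theta}\big(1+\textstyle\sum_{t<B}\eta_t^2\big)\Big).
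$$
For $a\ge1/2$ the sum is bounded. For $a<1/2$ its terms are $\Theta(B^{(2-\theta)(a^*-a)})$. Hence $\bar E^{1-\theta}$ is $O(T^{(2-\theta)(a^*-a)})$, $O(\log T)$ or $O(1)$ in the three cases. Now apply (2) with $S_T=\Theta(T^{1-a})$.

If $m=1$ and $a=1/3$, then $S_B\omega_B^2=O(1)$, so $\sum_{t<T}\eta_t(g_t+\eta_t)^2=O(\log T)$. A single application of Cauchy–Schwarz gives $E_T=O(1+\sqrt{E_T\log T})$. Thus $E_T=O(\log T)$. ∎

**Remark 1.** The bounds in [3, 4] have exponent $\min\{a,1-a\}$. Theorem 1 raises it to $\min\{a/(1-\theta),1-a\}$, and it removes the logarithm at $a=1/2$. Since $E_T/S_T\le2R$, inequality (9) remains true when $\theta$ is decreased. The theorem can therefore be used with $\min\{k-1,d\}$ in place of $m$, which requires no knowledge of the data.

**A Matching Lower Bound.** Every exponent in Theorem 1 is attained.

**Theorem 2.** Let $m\ge1$ and $\theta=2^{-m}$. There is a separable dataset with singularity degree $m$ and at most $4m$ classes that has the following property. Take any $\beta\in[0,1)$. Take any nonincreasing schedule with $\eta_t\to0$ and $S_t\to\infty$, or any constant schedule $\eta\le\bar\eta$. Then Spectral-GD and Muon, started at $W_0=0$, satisfy
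$$
\operatorname{gap}_T=\Omega\Big(\max\Big\{\frac1{S_T},\ \Big(\frac{S_T}{T}\Big)^{1/(1-\theta)}\Big\}\Big)
$$
for all large $T$. In particular, $\operatorname{gap}_T=\Omega(T^{-1/(2-\theta)})$.

The proof is in App. C. In the construction, one coordinate of the optimal matrix equals $1/2$, while the same coordinate of each update lies in $\{0,\pm1\}$. The iterates must therefore oscillate. A chain of $m$ planar blocks turns this oscillation into lost margin.

**Remark 2.** For $k\ge4$, the best exponent valid for all datasets with at most $k$ classes lies between $1/(2-2^{1-k})$ and $1/(2-2^{-\lfloor k/4\rfloor})$. It is therefore $\frac12+2^{-\Theta(k)}$.

## 5 Margin Rates for the Other Norms

**Polyhedral Norms.** When $K$ is a polytope, the distances $\delta_t$ obey a linear bound. The second-order error then disappears from the rate.

**Theorem 3.** For the entry-wise max-norm and the entry-wise $1$-norm, NSD and NMD satisfy $\operatorname{gap}_t=O(1/S_t)$. In particular, SignGD and Signum with a constant learning rate $\eta\le\bar\eta$ satisfy $\operatorname{gap}_t=O(1/t)$.

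*Proof.* Consider the finite zero-sum game with payoff $\langle A_j,Y\rangle$, where $Y$ ranges over the vertices of $K$. Its value is $\gamma$. The Goldman–Tucker theorem [9] provides an optimal strategy $q^*\in\triangle$, together with an optimal distribution on vertices whose support is exactly $\{Y:\langle A(q^*),Y\rangle=\gamma\}$. Let $\mathcal F$ be the convex hull of this support. The mean of the distribution is optimal and lies in $\operatorname{ri}\mathcal F$.

Every other vertex has $\langle A(q^*),Y\rangle<\gamma$. So $\operatorname{dist}(U,\mathcal F)\le C'(\gamma-\langle A(q^*),U\rangle)$ holds at all vertices for some $C'$, and on all of $K$ by convexity. Summing over $t$ gives $\sum_{t<T}\eta_t\delta_t\le C'E_T$.

Let $C$ be the constant of Lemma 3. Apply that lemma with $\kappa=\min\{1,1/(4CC')\}$, and require $\bar\eta\le\kappa$. Since $\eta_t\le\kappa$ for large $t$, we get $E_T\le O(1)+\frac12E_T$. Thus $E_T=O(1)$, and (2) finishes the proof. ∎

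**Uniformly Convex Norms and the Nuclear Norm.** The remaining cases are proved in App. D.

**Theorem 4.** NSD and NMD satisfy the following.

(i) For entry-wise or Schatten norms with $1<p\le2$, $\operatorname{gap}_t=O(1/S_t)$.

(ii) For entry-wise or Schatten norms with $2<p<\infty$,
$$
\operatorname{gap}_t=O\Big(\big(1+\textstyle\sum_{s<t}\eta_s^{(2p-2)/(p-2)}\big)\big/S_t\Big).
$$

(iii) For the nuclear norm, the three-case bound of Theorem 1 holds with some $\theta\in(0,\frac12]$ depending on the data.

**Remark 3.** At a constant learning rate, the analysis of [3, 4] leaves a margin error of order $\eta$. For small $\eta$, Theorem 3 shows that Signum has no such error. Theorem 2 shows that Muon can have a positive one.

## 6 Related Works

Soudry et al. [10] proved that gradient descent maximizes the Euclidean margin. Steepest descent in general norms was treated in [11, 12], and coordinate descent in [13]. Rates of order $1/t$ are known for gradient steps normalized by the loss [14], and for steepest descent on the exponential loss with $1<p\le2$ [15]. Specially designed accelerated methods are faster still in those geometries [15, 16]. Theorem 4(i) therefore adds only the extension to iteration (1), with cross-entropy and fixed momentum. Those works rely on strong convexity of the squared norm, which fails for the spectral norm and the max-norm.

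The closest works are [3] and [4]. Other recent work concerns homogeneous networks [17], momentum mirror descent [5], and inexact orthogonalization. In particular, Wu, Mansouri and Zhu [18] show that finitely many Newton–Schulz steps with a positive stabilizer change the limiting direction. Our results do not cover that variant.

Several of our tools have classical sources. Viewing $q_t$ as a mirror-descent iterate is standard in boosting and in [14]. Inequality (8) compares with an earlier iterate, as in the last-iterate analysis of Shamir and Zhang [19]. Lemma 2(i) is an entropic version of Hoffman's bound [20]. Facial reduction is due to Borwein and Wolkowicz [7], and Lemma 5(iii) adapts Sturm's error bound [8], where the exponent $2^{-m}$ originates. Generic strict complementarity is known for unstructured semidefinite programs [21]. Rates of order $1/t$ for averages of oscillating extreme points also occur in herding [22], and in dual subgradient methods under a locally polyhedral assumption with a unique multiplier [23].

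## 7 Conclusion

The margin rate of normalized steepest descent depends on how the max-margin solutions sit among the faces of the norm ball. For spectral descent and Muon, the optimal worst-case exponent at singularity degree $m$ is $1/(2-2^{-m})$, for every momentum parameter.

Three questions remain open. A logarithmic factor separates Theorems 1 and 2 at $a=a^*$. Our lower bound uses symmetric datasets, so it does not show that $2/3$ is optimal on a set of positive measure. Finally, we have no explicit estimates of the data-dependent constants or of $\bar\eta$.

## A Facts about the Loss and Momentum

*Proof of Lemma 1.* For $j=(i,y)$, put $s_j(W)=e^{-\langle A_j,W\rangle-\ell_i(W)}$. Then $-n\nabla\mathcal L=\sum_js_jA_j$, and each $\log s_j$ is $2R$-Lipschitz. Let $\tilde q_t$ and $\hat q_t$ be the probability vectors proportional to $\sum_{l=0}^t\beta^ls(W_{t-l})$ and to $s(W_t)$, with the convention $0^0=1$. Then $-M_t$ is a positive multiple of $A(\tilde q_t)$.

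Write $S_{t,l}=S_t-S_{t-l}$. If $\eta_t\to0$, or if $\bar\eta$ is small enough, then
$$
\beta^le^{2RS_{t,l}}\le C\beta^{l/2}\qquad(0\le l\le t). \tag{10}
$$
For a nonzero vector $x\ge0$ and $q\in\triangle$, the triangle inequality gives
$$
\big\|x/\|x\|_1-q\big\|_1\le2\|x-q\|_1 . \tag{11}
$$
Consequently
$$
\|\tilde q_t-\hat q_t\|_1\le2\sum_{l\le t}\beta^l(e^{2RS_{t,l}}-1)\le C\sum_{l\le t}\beta^{l/2}S_{t,l}.
$$
Under Assumption 2, $S_{t,l}\le l\eta_{t-l}\le Cl(l+1)\eta_t$, so the right side is at most $C\eta_t$. For a general nonincreasing schedule with $\eta_t\to0$, it tends to zero by dominated convergence.

Since $\langle A(\tilde q_t),U_t\rangle\ge\gamma$, integrating the gradient along the step gives
$$
n\mathcal L(W_{t+1})\le n\mathcal L(W_t)-\eta_t\|s(W_t)\|_1\Big(\gamma-R\|\tilde q_t-\hat q_t\|_1-R(e^{2R\eta_t}-1)\Big).
$$
For large $t$ the bracket is at least $\gamma/2$. Moreover,
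$$
\|s\|_1=\sum_i(1-e^{-\ell_i})\ge1-e^{-n\mathcal L}\ge\tfrac12\min\{1,n\mathcal L\}.
$$
So $n\mathcal L(W_t)$ falls below $1$ in finite time. After that, each step multiplies it by at most $1-\gamma\eta_t/4$. This proves (i).

Finally, $\hat q_{t,j}$ is proportional to $q_{t,j}e^{-\ell_i(W_t)}$. By (11), $\|\hat q_t-q_t\|_1\le2n\mathcal L(W_t)$. Under Assumption 2 this is at most $\eta_t$ for large $t$, which proves (ii). ∎

## B Lemmas on Faces of the Spectral Ball

Let $P=\sum_iu_iv_i^\top$ be a partial isometry, possibly zero. Define
$$
X^{\perp}=(I-PP^\top)X(I-P^\top P),\qquad K_P=\{P+Z:Z=Z^\perp,\ \|Z\|\le1\},\qquad \psi_P(U)=\operatorname{rank}P-\langle P,U\rangle .
$$
The relative interior of $K_P$ is given by $\|Z\|<1$. The maximum of $\langle Y,\cdot\rangle$ on $K_P$ is $\langle Y,P\rangle+\|Y^\perp\|_*$, and it is attained exactly on $K_{P+\operatorname{polar}(Y^\perp)}$. Hence every $\mathcal F_l$ has the form $K_{P_l}$, with $P_0=0$.

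For $U\in K$ we have $P+U^\perp\in K_P$ and
$$
\|U-P-U^\perp\|_F^2\le\sum_i\big(\|Uv_i-u_i\|_2^2+\|U^\top u_i-v_i\|_2^2\big)\le4\psi_P(U). \tag{12}
$$

*Proof of Lemma 5(i).* Optimal matrices have norm one, so $m\ge1$. Suppose that $\mathcal F_l=K_P$ contains all optimal matrices, but its relative interior contains none. Then the polyhedron $\mathcal P=\{U:\operatorname{mar}(U)\ge\gamma\}$ meets $K_P$ and misses $\operatorname{ri}K_P$.

A nonempty polyhedron that misses the relative interior of a convex set can be separated from that set by a hyperplane not containing the set [24, Theorem 20.2]. So there is $Y$ with
$$
\max_{K_P}\langle Y,\cdot\rangle=\min_{\mathcal P}\langle Y,\cdot\rangle\qquad\text{and}\qquad Y^\perp\ne0 .
$$
By linear programming duality, $Y=\sum_j\lambda_jA_j$ with $\lambda\ge0$, and the minimum equals $\gamma\sum_j\lambda_j$. Take $q^{l+1}=\lambda/\|\lambda\|_1$. The next maximum is then $\gamma$, the face $\mathcal F_{l+1}$ contains all optimal matrices, and $\operatorname{rank}P_{l+1}>\operatorname{rank}P_l$.

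The columns of every $A_j$ are orthogonal to the all-ones vector. By induction the same holds for every $P_l$. The process therefore stops within $\min\{k-1,d\}$ steps. ∎

*Proof of Lemma 5(ii).* We have $m=1$ exactly when some $q\in\triangle$ and $U\in K$ satisfy
$$
\operatorname{mar}(U)=\|A(q)\|_*\qquad\text{and}\qquad\operatorname{rank}A(q)+\operatorname{rank}(I-U^\top U)=d .
$$
By the Tarski–Seidenberg theorem, the separable datasets with $m\ge2$ form a semialgebraic set. A semialgebraic set with empty interior has measure zero [26]. So it suffices to approximate every separable dataset by datasets with $m=1$.

Take $q$ with $g(q)=0$, and let $P=\operatorname{polar}A(q)$. Any optimal $U$ has the form $P+Z\in K_P$. For $\tau>0$, replace each $h_i$ by $\Xi h_i$, where $\Xi=I+\tau(I-P^\top P)$. The matrix $A(q)$ becomes $A(q)\Xi=A(q)$. The matrix $U\Xi^{-1}=P+Z/(1+\tau)$ has the same margins on the new data as $U$ had on the old. It is therefore optimal for the new data, and it lies in $\operatorname{ri}K_P$. So the new data have $m=1$. Let $\tau\to0$. ∎

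*Proof of Lemma 5(iii).* Fix $U\in K$. Put $\varepsilon=\gamma-\operatorname{mar}(U)\in[0,2R]$ and $\psi_l=\psi_{P_l}(U)$. Let $Y=A(q^{l+1})$, and take $\perp$ relative to $P_l$. Minimality of $m$ gives $Y^\perp\ne0$. If $\sigma$ is its least nonzero singular value, then by (12),
$$
\sigma(\psi_{l+1}-\psi_l)\le\|Y^\perp\|_*-\langle Y^\perp,U\rangle=\gamma-\langle Y,P_l+U^\perp\rangle\le\varepsilon+2R\sqrt{\psi_l}.
$$
Since $\psi_0=0$, induction gives $\psi_l\le C\varepsilon^{2^{1-l}}$ for $1\le l\le m$.

Apply this to $U=(W_T-W_0)/S_T$, for which $\varepsilon=E_T/S_T$. As $\psi_{P_m}$ is affine, (12) yields
$$
\sum_{t<T}\eta_t\delta_t^2\le4S_T\,\psi_{P_m}(U)\le CS_T(E_T/S_T)^{2\theta}.\qquad∎
$$

## C Lower Bound for Spectral Descent and Muon

This appendix proves Theorem 2.

**The dataset.** Give $\mathbb R^{2m+1}$ an orthonormal basis $\mathbf u,\mathbf a_1,\mathbf b_1,\dots,\mathbf a_m,\mathbf b_m$. Block $0$ is spanned by $\mathbf u$, and block $i\ge1$ by $\mathbf a_i,\mathbf b_i$. Write $x^{(i)}$ for the projection of $x$ onto block $i$. Put
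$$
\mathbf c_1=\mathbf u-\tfrac12\mathbf a_m+\mathbf b_1,\qquad \mathbf c_i=\mathbf a_{i-1}-\mathbf a_m+\mathbf b_i\quad(2\le i\le m).
$$
For each $i$, let the list $\mathcal T$ contain $\mathbf a_m+\mathbf c_i$ twice and $\mathbf a_m-\mathbf c_i$ once. Every $x\in\mathcal T$ has $\|x\|_1\le4$.

Let $\Gamma$ be the smallest group $(\mathbb Z/2)^r$ with $|\Gamma|\ge m+1$. Choose distinct characters $\chi_0,\dots,\chi_m$ of $\Gamma$, and set $D_\alpha x=\sum_i\chi_i(\alpha)x^{(i)}$. The classes are the pairs $(\alpha,\sigma)\in\Gamma\times\{\pm1\}$, so $k=2|\Gamma|\le4m$. For each $x\in\mathcal T$, class $(\alpha,\sigma)$ contains the sample
$$
\Big(\tfrac{\sqrt k}2\,\sigma D_\alpha x,\ \ 10\sqrt2\,e_\alpha\Big)\in\mathbb R^{2m+1}\oplus\mathbb R^\Gamma .
$$

**Form of the iterates.** For $w\in\mathbb R^{2m+1}$ and a positive semidefinite $\Lambda\in\mathbb R^{\Gamma\times\Gamma}$, let $[w,\Lambda]$ be the matrix whose row $(\alpha,\sigma)$ is
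$$
\big(k^{-1/2}\sigma D_\alpha w,\ \ 2^{-1/2}\Lambda e_\alpha\big).
$$
Its first part is $\sum_i\varphi_i(w^{(i)})^\top$, where the vectors $\varphi_i(\alpha,\sigma)=\sigma\chi_i(\alpha)/\sqrt k$ are orthonormal and odd in $\sigma$. Its second part is $\Lambda$ followed by an isometry onto the vectors that are even in $\sigma$. Hence
$$
\|[w,\Lambda]\|=\max\big\{\max_i\|w^{(i)}\|_2,\ \|\Lambda\|\big\},\qquad \operatorname{polar}[w,\Lambda]=[\hat w,\operatorname{polar}\Lambda],
$$
where $\hat w$ is obtained by normalizing each nonzero block of $w$.

Let $\Pi$ be the orthogonal projection onto the mean-zero vectors of $\mathbb R^\Gamma$. Say that the pair formed by the sample $(x,\alpha,\sigma)$ and the class $(\alpha+\alpha',\sigma\sigma')$ has *type* $(x,\alpha',\sigma')$. Its margin at $[w,\tau\Pi]$ depends only on the type, and equals
$$
\tfrac12\langle w,\,x-\sigma'D_{\alpha'}x\rangle+10\tau\,\mathbf 1[\alpha'\ne0]. \tag{13}
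$$
The average of the $k$ matrices $A_j$ of this type is
$$
\big[\tfrac12(x-\sigma'D_{\alpha'}x),\ \tfrac{20}kL_{\alpha'}\big],\qquad\text{where }L_{\alpha'}e_\alpha=e_\alpha-e_{\alpha+\alpha'} . \tag{14}
$$
For the *principal* types $(x,0,-1)$, these two quantities are $\langle w,x\rangle$ and $[x,0]$.

At $[w,\tau\Pi]$, the negative gradient is a combination of all the matrices (14) with positive coefficients. A positive combination of all the $L_{\alpha'}$ is the Laplacian of a connected graph, so its polar factor is $\Pi$. By induction,
$$
-\nabla\mathcal L(W_t)=[v_t,\,\cdot\,],\qquad -M_t=[\mu_t,\,\cdot\,],\qquad W_t=[w_t,S_t\Pi],\qquad \|W_t\|=S_t,
$$
where $\mu_t=\beta\mu_{t-1}+(1-\beta)v_t$ and $w_{t+1}=w_t+\eta_t\hat\mu_t$.

**Margin and singularity degree.** By (13), $U^*=[\frac12\mathbf u+\sum_i\mathbf a_i,\ \frac12\Pi]\in K$ has margin $1$. The matrix $[\mathbf a_m,0]$ is a convex combination of the $A_j$ and has nuclear norm $1$. So $\gamma=1$.

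For $U\in K$, the equality $\langle[\mathbf a_i,0],U\rangle=1$ forces $\langle[\mathbf b_i,0],U\rangle=0$. Also $\mathbf a_m+\mathbf c_i=\mathbf a_{i-1}+\mathbf b_i$ for $i\ge2$. Maximizing successively against
$$
[\mathbf a_m,0],\quad[\mathbf a_m+\mathbf c_m,0],\quad\dots,\quad[\mathbf a_m+\mathbf c_2,0]
$$
therefore gives the value $1$ each time, and ends at $K_P$ with $P=[\sum_i\mathbf a_i,0]$. Since $\|U^*-P\|=\frac12$, the singularity degree is at most $m$.

Now fix a large $T$, and put $\varepsilon=\operatorname{gap}_T$ and $\bar w=w_T/S_T$. Implied constants below do not depend on $T$. We may assume that $\varepsilon$ is smaller than a suitable constant, since $1/S_T$ and $S_T/T$ are bounded. The principal types give
$$
\varepsilon\ge1-\langle\mathbf a_m,\bar w\rangle+\max_i|\langle\mathbf c_i,\bar w\rangle| . \tag{15}
$$

**Step 1: $\varepsilon=\Omega(1/S_T)$.** At $W_0=0$ all types have equal weight. So $v_0$ is a positive multiple of $\sum_{x\in\mathcal T}x=3m\,\mathbf a_m+\sum_i\mathbf c_i$. Its $\mathbf b_m$-coordinate is nonzero, and hence $\langle\mathbf a_m,\hat\mu_0\rangle<1$. By (15), $\varepsilon\ge\eta_0(1-\langle\mathbf a_m,\hat\mu_0\rangle)/S_T$.

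**Step 2: three consecutive good times.** Let $\varepsilon_i=1-\langle\mathbf a_i,\bar w\rangle$. Since $\|\bar w^{(i)}\|_2\le1$, we have $|\langle\mathbf b_i,\bar w\rangle|\le\sqrt{2\varepsilon_i}$. By (15), $\varepsilon_m\le\varepsilon$ and $\varepsilon_{i-1}\le\varepsilon+\sqrt{2\varepsilon_i}$. Thus $\varepsilon_i=O(\varepsilon^{2^{i-m}})$.

Give time $t\in[0,T)$ the weight $\eta_t$, and call it *good* if
$$
1-\langle\mathbf a_i,\hat\mu_t\rangle\le C_0\,\varepsilon^{2^{i-m}}\qquad\text{for all }i\in[m].
$$
By Markov's inequality, the other times in $[0,T)$ have total weight at most $S_T/20$ if $C_0$ is large. We discard three sets of times.

- The times $t$ for which $t-1,t,t+1$ are not all good weigh at most $3S_T/20+3\eta_0$, because the schedule is nonincreasing.
- The times with $\eta_t<S_T/(4T)$ weigh at most $S_T/4$.
- The times with $S_t<S_T/4$ weigh at most $S_T/4+\eta_0$.

For large $T$ some time remains, and we fix such a $t$. By Step 1,
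$$
e^{-S_s/4}=O(1/S_T)=O(\varepsilon)\qquad\text{for }s\in\{t-1,t,t+1\}. \tag{16}
$$

**Step 3: the gradient at good times.** For any time $s$, define
$$
\lambda_s=\frac kn\sum_{x\in\mathcal T}e^{-\langle w_s,x\rangle},\qquad \xi_{i,s}=\langle\mathbf c_i,w_s\rangle-\tfrac12\log2,\qquad z_{i,s}=-\frac{\sinh\xi_{i,s}}{\sum_l\cosh\xi_{l,s}} .
$$
By (13), principal margins are at most $4S_s$ and all other margins are at least $6S_s$. By Lemma 1(i), each sample loss is $O(e^{-S_s/4})$. Summing (14) with the gradient weights from App. A gives
$$
v_s=\lambda_s\Big(\mathbf a_m+\sum_iz_{i,s}\mathbf c_i+O(e^{-S_s/4})\Big). \tag{17}
$$
In $\mathbf a_m+\sum_iz_{i,s}\mathbf c_i$, the $\mathbf b_i$-coordinate is $z_{i,s}$. For $i<m$, the $\mathbf a_i$-coordinate is $z_{i+1,s}$. We also have $\lambda_{s-l}\le\lambda_se^{RS_{s,l}}$ and $R\ge1$. Summing (17) with the momentum weights and using (10),
$$
\|\mu_s\|_2=O(\lambda_s),\qquad \langle\mathbf a_i,\mu_s\rangle=\langle\mathbf b_{i+1},\mu_s\rangle+O(\lambda_se^{-S_s/4})\quad(1\le i<m). \tag{18}
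$$

Now let $s\in\{t-1,t,t+1\}$. Since $s$ is good and $\varepsilon$ is small,
$$
|\langle\mathbf b_i,\mu_s\rangle|=O(\varepsilon^{2^{i-m-1}})\,|\langle\mathbf a_i,\mu_s\rangle| .
$$
Using (16) and (18), downward induction from $i=m$ gives
$$
|\langle\mathbf b_i,\mu_s\rangle|=O\big(\lambda_s\,\varepsilon^{1-2^{i-m-1}}\big).
$$
Because $(1-\beta)v_s=\mu_s-\beta\mu_{s-1}$, equation (17) yields $|z_{i,s}|=O(\varepsilon^{1-2^{i-m-1}})$ for $s\in\{t,t+1\}$.

We have $\max_i|z_{i,s}|\ge\frac1m\tanh(\max_i|\xi_{i,s}|)$. So all $|\xi_{i,s}|$ are at most $1$ when $\varepsilon$ is small. It follows that
$$
|\xi_{1,s}|\le m\cosh(1)\,|z_{1,s}|=O(\varepsilon^{1-\theta})\qquad\text{for }s\in\{t,t+1\}.
$$

**Step 4: forced oscillation.** The update gives
$$
\xi_{1,t+1}-\xi_{1,t}=\eta_t\Big(\langle\mathbf u,\hat\mu_t\rangle-\tfrac12\langle\mathbf a_m,\hat\mu_t\rangle+\langle\mathbf b_1,\hat\mu_t\rangle\Big).
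$$
The first inner product lies in $\{0,\pm1\}$. Since $t$ is good, the second is close to $1$ and the third is close to $0$. For small $\varepsilon$, the bracket therefore has absolute value at least $1/4$. Hence
$$
\frac{S_T}{16T}\le\frac{\eta_t}4\le|\xi_{1,t+1}|+|\xi_{1,t}|=O(\varepsilon^{1-\theta}).
$$
Together with Step 1, this proves the first bound. Multiplying the two estimates gives $\varepsilon^{2-\theta}=\Omega(1/T)$.

Finally, a singularity degree below $m$ would give a faster rate by Theorem 1. So the degree is exactly $m$. ∎

## D Uniformly Convex Norms and the Nuclear Norm

*Proof of Theorem 4(i) and (ii).* Let $\rho=\max\{p,2\}$. For $1<p<\infty$, the entry-wise and Schatten $p$-norms satisfy $\|(U+U')/2\|\le1-c\|U-U'\|^\rho$ for all $U,U'\in K$ [25].

Take an optimal $U^*$ and $\mathcal F=\{U^*\}$. Then $Q=\triangle$, $F_Q=F$ and $\pi_t=q_t$. Let $g(q^*)=0$. Pairing $(U_t+U^*)/2$ with $A(q^*)$ gives $\delta_t^\rho\le C'(\gamma-\langle A(q^*),U_t\rangle)$. Hence
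$$
\sum_{t<T}\eta_t\delta_t^\rho\le C'E_T . \tag{19}
$$
By (5), (19) and Jensen's inequality, $\limsup_t\|W_t/S_t-U^*\|^\rho\le C\lim_t\eta_t$. Call $j$ *active* if $\langle A_j,U^*\rangle=\gamma$. If $\bar\eta$ is small enough, it follows that $q_{t,j}=O(e^{-cS_t})$ for every inactive $j$.

For $j=(i,y)$, the weight $\tilde q_{t,j}$ is proportional to $q_{t,j}Z_{t,j}$, where
$$
Z_{t,j}=\sum_{l\le t}\beta^l\exp\big(\langle A_j,W_t-W_{t-l}\rangle-\ell_i(W_{t-l})\big).
$$
Compare this with $Z_t=\sum_{l\le t}\beta^le^{\gamma S_{t,l}}\ge1$. In both sums the $l$-th exponent is at most $RS_{t,l}$, so both are bounded, by (10). For active $j$, the two $l$-th exponents differ by at most $R\sum_{s=t-l}^{t-1}\eta_s\delta_s+n\mathcal L(W_{t-l})$. Lemma 1(i), (10) and (11) now give
$$
\|\tilde q_t-q_t\|_1\le C\sum_{s<t}\beta^{(t-s)/2}\eta_s\delta_s+O(e^{-cS_t}).
$$
Insert this into (7) and sum over $t$. Using $2\eta_t\delta_t\eta_s\delta_s\le\eta_t^2\delta_t^2+\eta_s^2\delta_s^2$ and $\sum_t\eta_te^{-cS_t}<\infty$, we obtain
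$$
E_T\le O(1)+C\sum_{t<T}\eta_t^2\delta_t^2 .
$$

If $p\le2$, then $CC'\eta_t\le\frac12$ for large $t$, provided $\bar\eta$ is small enough. By (19), $E_T\le O(1)+\frac12E_T$.

If $p>2$, Young's inequality gives $C\eta_t\delta_t^2\le\delta_t^p/(2C')+C''\eta_t^{p/(p-2)}$. By (19),
$$
E_T\le O(1)+\tfrac12E_T+C''\sum_{t<T}\eta_t^{(2p-2)/(p-2)} .
$$
In both cases (2) completes the proof. ∎

*Proof of Theorem 4(iii).* Take $U^*$ in the relative interior of the optimal set. Let $\mathcal F$ be the face of $K$ with $U^*\in\operatorname{ri}\mathcal F$. This face contains every optimal matrix. It is semialgebraic, being the intersection of $K$ with an affine subspace.

For a probability vector $\lambda$ of length $kd+2$ and points $Y_1,\dots,Y_{kd+2}\in K$, put
$$
f_1=\sum_l\lambda_l\operatorname{dist}(Y_l,\mathcal F)^2,\qquad f_2=\gamma-\operatorname{mar}\Big(\sum_l\lambda_lY_l\Big).
$$
These are nonnegative continuous semialgebraic functions on a compact semialgebraic set. Since $\mathcal F$ is a face, $f_2=0$ implies $f_1=0$. Under these conditions, the Łojasiewicz inequality [26, Corollary 2.6.7] gives $f_1\le Cf_2^{2\theta}$ for some $\theta\in(0,\frac12]$.

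By Carathéodory's theorem, applied to the points $(U_t,\delta_t^2)\in\mathbb R^{kd+1}$, the same inequality holds for the weights $\eta_t/S_T$. This is (9), which is the only property of the spectral norm used in the proof of Theorem 1. ∎
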